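# Sign-Balanced Sparse Linear Complementarity Problems in Almost Quadratic Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear complementarity problem is a sign-balanced 2-LCP if every row of its matrix has at most one positive and at most one negative entry. Sumita, Kakimura and Makino solved such problems of order $n$ in $O(n^3\log n)$ time. We give a Las Vegas algorithm that uses an expected $n^{2+o(1)}$ arithmetic operations and comparisons, for arbitrary real data. It rests on an online algorithm for sign-balanced systems with two variables per inequality and nonnegative variables. When an inequality is added to such a system of size $m$, we update its least solution exactly in $m^{1+o(1)}$ expected time.

## 1 Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the *linear complementarity problem* (LCP) of order $n$ asks for a vector $z$ with

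$$z\ge 0,\qquad Mz+q\ge 0,\qquad z^\top(Mz+q)=0. \tag{1}$$

Deciding whether one exists is NP-complete [4]; see [7] for the general theory. Sumita, Kakimura and Makino [17] classified the problem by the number of nonzero entries in a row of $M$. They showed that two entries per row already make it NP-hard. They also identified a tractable case, *sign-balanced 2-LCP*, in which no row contains two nonzero entries of the same sign. Their main theorem solves this case in $O(n^3\log n)$ time. If all entries of $M$ lie in $\{0,\pm1\}$, their bound drops to $O(n^2\log n)$.

The problem is closely tied to linear systems with two variables per inequality (*TVPI systems*). Megiddo [15] gave the first strongly polynomial feasibility algorithm for these. For $m$ inequalities in $n$ variables, Hochbaum and Naor [11] achieved $O(mn^2\log m)$ time. With randomization, Cohen and Megiddo [6] achieved $\tilde O(n^3+mn)$, and Karczmarz [12] achieved $\tilde O(mn+n^{3/2}m^{3/4})$. Here $\tilde O$ hides polylogarithmic factors. The special case of difference constraints was recently solved in almost linear time by Hair, Li, Li and Zhang [10].

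These results do not give a subcubic bound for the LCP. The algorithm of [17] runs up to $n$ tests of quadratic cost, each depending on the previous one, and then solves one TVPI system. Using [12] for that last system gives $O(n^3)$ expected time, which is the best earlier bound we know of.

Throughout, time counts arithmetic operations $(+,-,\times,\div)$, comparisons and random choices at unit cost. Put $\Phi(m)=(\log m\log\log m)^{2/3}$. Our main result is as follows.

**Theorem 1.** *There is a Las Vegas algorithm that, given a sign-balanced 2-LCP of order $n$, finds its least solution or reports that it has no solution, in expected time $n^2\,2^{O(\Phi(n))}=n^{2+o(1)}$.*

Thus arbitrary real coefficients cost only a factor $n^{o(1)}$ more than the bound of [17] for unit coefficients. The running time is also below the bound $\tilde O(n^{9/4})$ that [12] gives for (1) without the complementarity condition. Table 1 lists the bounds.

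Table 1: Running times for sign-balanced 2-LCP.

| entries of $M$ | algorithm | time | source |
|---|---|---|---|
| $0,\pm1$ | deterministic | $O(n^2\log n)$ | [17] |
| real | deterministic | $O(n^3\log n)$ | [17] |
| real | Las Vegas | $O(n^3)$ | [17] with [12] |
| real | Las Vegas | $n^{2+o(1)}$ | Theorem 1 |

Call an inequality *sign-balanced* if it has at most one positive and at most one negative coefficient. The first algorithm of [17] solves the LCP by following the least solution of a growing system of such inequalities. We keep that scheme and speed up each update.

**Theorem 2.** *Start with the system $z\ge0$ in at most $m$ variables, and let at most $m$ sign-balanced inequalities arrive online. There is a Las Vegas algorithm that, after each arrival, returns the least solution or reports infeasibility, in expected time $m\,2^{O(\Phi(m))}$ per arrival. The inequalities may depend on earlier outputs.*

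To prove Theorem 2, we maintain both the least and the greatest solution. Rescaling them to $\mathbf 0$ and $\mathbf 1$ lets us propagate bounds by Dijkstra's algorithm. This extends the use of one feasible solution as a potential for difference constraints by Ramalingam et al. [16]. An update then amounts to finding the roots of a convex piecewise affine function, a viewpoint also taken by Dadush, Koh, Natura and Végh [8].

The main work is to find these roots exactly with $m^{o(1)}$ runs of Dijkstra's algorithm. Parametric search [14] applied to a parallel shortest-path algorithm, as in [2], has polynomial overhead. We instead cut every optimal path into at most five pieces lying in simpler subgraphs, and search these subgraphs backward from random vertices. This leaves many small subproblems. They all depend on one parameter, so solving a few random ones solves all of them.

The last observation is the principle behind Chan's randomized optimization technique [3]. Splitting parametric paths in the middle goes back to Gusfield [9]. Discarding edges on the basis of approximate reduced lengths is in the spirit of Tardos [18].

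Section 2 introduces a parametric problem and states our bound for it as Theorem 3. Section 3 derives Theorems 1 and 2 from that bound. Section 4 proves the decomposition of paths, and Section 5 proves Theorem 3.

## 2 Sign-balanced TVPI systems

### 2.1 Networks

An inequality with one positive and one negative coefficient can be written as $x_v\ge f_e(x_u)$, where $f_e$ is an affine function of positive slope. We regard it as an edge $e=(u,v)$ of a directed multigraph $(V,E)$. A *solution* is a vector satisfying all edges. The set of solutions is convex and is closed under coordinatewise minimum and maximum.

An edge is *tight* for $x$ if its inequality holds with equality, and a path is tight if all its edges are. Paths are simple and may consist of a single vertex. We write $f_P$ for the composition of the functions along a path $P$.

A *network* is such a graph together with an interval of positive length, its *band*, subject to two conditions.

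- For every edge $e$ and every $y$ in the band, $f_e(y)\le y$.
- There is no loop, and no cycle all of whose functions are the identity.

The first condition says that every constant vector with value in the band is a solution. A *subnetwork* is a subgraph whose band is a subinterval of the original band. We always let $m$ be an upper bound on $|V|+|E|$.

The *mirror* of a network is obtained by negating the band, reversing every edge, and replacing $f_e$ by $y\mapsto -f_e^{-1}(-y)$. A vector $x$ is a solution if and only if $-x$ is a solution of the mirror. In particular, the mirror is again a network.

**Lemma 1.** *Let $h$ be a vector with entries in the band. There is a least solution $x\ge h$, denoted by $\mathrm{cl}(h)$. Its entries lie in the band, and*

$$x_v=\max\{f_P(h_u)\mid u\in V,\ P\text{ a path from }u\text{ to }v\}. \tag{2}$$

*In $O(m\log m)$ time we can compute $x$ and a forest that contains, for each $v$, a tight path to $v$ from a vertex $u$ with $x_u=h_u$.*

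*Proof.* We use Dijkstra's algorithm in Knuth's general form [13]. Start with the labels $h$. Repeatedly scan an unscanned vertex $u$ of largest label, setting $x_v\leftarrow\max\{x_v,f_e(x_u)\}$ for each edge $e=(u,v)$.

Since $f_e(x_u)\le x_u$, the labels stay in the band and scanned labels never change. The result is therefore a solution, and the edges that last changed a label form the required forest. Every solution $x'\ge h$ satisfies $x'_v\ge f_P(h_u)$ for every path $P$ from $u$ to $v$. This gives minimality and (2). □

Applied to the mirror, the lemma computes the greatest solution below a given vector.

### 2.2 Parametric instances

An *instance* consists of a network, an interval $[a,b]$ with $a<b$, and nondecreasing affine functions $h_v$ $(v\in V)$ from $[a,b]$ into the band. In addition, every point of $[a,b]$ has a hidden label, *low* or *high*. The point $a$ is low, the point $b$ is high, and every low point is smaller than every high point.

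A *query* at $c\in(a,b)$ reveals the label of $c$. It replaces $a$ by $c$ if $c$ is low, and $b$ by $c$ otherwise. Thus $[a,b]$ always denotes the current interval.

Put $x(t)=\mathrm{cl}(h(t))$. By (2), each $x_v$ is convex, nondecreasing and piecewise affine. A function is *settled* if it is affine on the current interval. The instance is settled if every $x_v$ is.

**Theorem 3.** *Every instance can be settled by a Las Vegas algorithm in expected time $m\,2^{O(\Phi(m))}$, with an expected number $2^{O(\Phi(m))}$ of queries.*

We use three basic operations, each taking $\tilde O(m)$ time.

**Evaluation.** Lemma 1 computes $x(t)$. By convexity, the values at $a$, $(a+b)/2$ and $b$ tell which $x_v$ are settled, and they give formulas for those that are.

**Inversion.** Given $v$ and $\theta\in[x_v(a),x_v(b)]$, we can find the largest $t\in[a,b]$ with $x_v(t)\le\theta$. Indeed, let $\beta$ be the greatest solution with entries in the band and $\beta_v\le\theta$. Then $x_v(t)\le\theta$ if and only if $h(t)\le\beta$.

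**Clearing.** Call a set *cleared* if it does not meet $(a,b)$. A list of $\tilde O(m)$ numbers can be cleared by binary search with $O(\log m)$ queries. In particular, this settles upper envelopes of explicitly given lines, if there are $O(m)$ lines in all.

Randomness enters only through the next lemma. Part (i) is the argument of [3], and part (ii) is a one-dimensional case of standard sampling bounds [5].

**Lemma 2.** *Let $B_1,\dots,B_p$ be fixed finite subsets of $[a,b]$.*

(i) *Visit the sets in uniformly random order, and clear each by arbitrary queries before moving on. The expected number of sets that are not already cleared when visited is at most $2(1+\ln p)$.*

(ii) *Let $N\ge p$ and $K\ge1$, and draw $K^2$ indices independently and uniformly. With probability at least $1-2e^{-K/2}$, the following holds: whenever the drawn sets are cleared, at most $N/K$ of the $p$ sets are not.*

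*Proof.* Let $l_i$ be the largest low point of $B_i$, or $-\infty$ if there is none. Let $r_i$ be its smallest high point, or $+\infty$. Then $B_i$ is cleared if and only if $l_i\le a$ and $r_i\ge b$.

(i) Suppose the $j$th visited set is not yet cleared. Then its $l$-value is the strict maximum, or its $r$-value is the strict minimum, among the first $j$ sets. This has probability at most $2/j$.

(ii) We may assume $p>N/K$. Fix $\lceil N/(2K)\rceil$ indices with the largest $l_i$, and equally many with the smallest $r_i$. The sample misses a given one of these two groups with probability at most $(1-1/(2K))^{K^2}\le e^{-K/2}$. Suppose it meets both and the drawn sets are cleared. Then fewer than $N/(2K)$ indices have $l_i>a$, and fewer than $N/(2K)$ have $r_i<b$. □

## 3 Algorithm for sign-balanced 2-LCP

In this section we assume Theorem 3. We first treat systems in which every variable is bounded.

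**Lemma 3.** *Let $S$ be a feasible system of size at most $m$, consisting of edges and of finite lower and upper bounds on all variables. Suppose its least solution $\ell$ and greatest solution $g$ are known, and add an inequality $z_v\ge f(z_u)$, with $f$ affine of positive slope. In expected time $m\,2^{O(\Phi(m))}$ we can find the new least and greatest solutions or detect infeasibility.*

*Proof.* We first turn $S$ into a network. All its solutions lie in the box $\ell\le z\le g$. Loops hold throughout this box, and so do edges incident with a variable $j$ such that $\ell_j=g_j$. Delete these edges and variables, and rescale the other variables by

$$x_j=(z_j-\ell_j)/(g_j-\ell_j).$$

Now $\mathbf 0$ and $\mathbf 1$ are solutions, so $f_e(y)\le y$ on $[0,1]$. Variables in a strong component of the identity edges agree in every solution. Contract these components and delete the resulting loops. This gives a network with band $[0,1]$.

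For $t\in[\ell_v,g_v]$, let $z(t)$ be the least solution of $S$ with $z_v\ge t$. By convexity some solution has $z_v=t$, so $z_v(t)=t$. Define

$$\psi(t)=f(z_u(t))-t,\qquad T=\{t\in[\ell_v,g_v]\mid \psi(t)\le0\}.$$

If $t\in T$, then $z(t)$ solves the new system. Conversely, a solution $z$ of the new system satisfies $z\ge z(z_v)$, and hence $z_v\in T$. So the new system is infeasible exactly when $T=\emptyset$.

Otherwise $T=[t_1,t_2]$, because $\psi$ is convex by (2). The new least solution is $z(t_1)$. The new greatest solution is the greatest solution $g'$ of $S$ with $z_v\le t_2$ and $z_u\le f^{-1}(t_2)$. To see this, note that every solution of the new system obeys these two bounds. Also $g'\ge z(t_2)$, so $g'_v=t_2$ and $g'$ satisfies the new inequality. Both vectors are computed by Lemma 1.

It remains to find $T$. This is immediate if $u$ or $v$ was deleted. Otherwise, $z(t)$ is, after rescaling, the vector $x(t)$ of an instance in which $h_v$ is the rescaled value of $t$ and all other $h_j$ vanish. One run of Lemma 1 gives $\psi(t)$, and the path to $u$ gives a subgradient $s(t)$ of $\psi$ at $t$.

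Label an interior point $t$ low if $\psi(t)>0$ and $s(t)<0$, and high otherwise. By convexity, every point to the left of a low point is low. Settle the instance by Theorem 3, so that $\psi$ is a known affine function on the final interval $[a,b]$.

If $T\ne\emptyset$, an interior point is low exactly when it is smaller than $t_1$. In that case $t_1\in[a,b]$. Hence the least $t\in[a,b]$ with $\psi(t)\le0$ is $t_1$, and if there is no such $t$ then $T=\emptyset$. We find $t_2$ in the same way, labelling $t$ high if $\psi(t)>0$ and $s(t)>0$. □

*Proof of Theorem 2.* Add a variable $z_0$ fixed to $0$. Using $z_0$ in place of a missing variable, we can write every sign-balanced inequality as an edge.

Let $S_\Omega$ be the current system with the additional bounds $z_j\le\Omega$. We maintain a real number $\Omega_0$, a real vector $\ell$, and a vector $g(\Omega)$ whose entries are affine in $\Omega$. The invariant is that $\ell$ and $g(\Omega)$ are the least and greatest solutions of $S_\Omega$ for all $\Omega\ge\Omega_0$. Then $\ell$ is also the least solution without the additional bounds. Initially $\ell=0$, $g=(0,\Omega,\dots,\Omega)$ and $\Omega_0=1$.

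Dijkstra's algorithm can be run with $\Omega$ as a symbol, at constant overhead. We keep the labels in the original coordinates, where they are affine in $\Omega$. Comparing two rescaled labels asks for the sign of a polynomial in $\Omega$ of degree at most two. We take its sign for large $\Omega$, and raise $\Omega_0$ above its roots by Cauchy's bound. All other sign tests involving $\Omega$ are handled in the same way.

Suppose $z_v\ge f(z_u)$ arrives. The values $z(t)$ and $\psi(t)$ from Lemma 3 do not depend on $\Omega$; only their domain $[\ell_v,g_v(\Omega)]$ grows with $\Omega$. First determine the sign of $\psi(g_v(\Omega))$ symbolically, so that it is the same for all $\Omega\ge\Omega_0$. Then compute $T$ as in Lemma 3 for the real value $\Omega=\Omega_0$.

If the sign is positive, $T$ is the same for all $\Omega\ge\Omega_0$. In particular, $T=\emptyset$ then proves infeasibility. If the sign is not positive, then $T=[t_1,g_v(\Omega)]$ for all $\Omega\ge\Omega_0$. When $T\ne\emptyset$, the new $\ell$ is $z(t_1)$, and one symbolic run in the mirror gives the new $g(\Omega)$.

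The expected time bound holds for every state and every arriving inequality, so adaptive choices do not affect it. □

*Proof of Theorem 1.* We follow Algorithm 1 of [17], maintaining the least solution $\ell$ by Theorem 2.

**Algorithm 1**

Step 1. Starting from $z\ge0$, insert the $n$ inequalities $(Mz+q)_i\ge0$.

Step 2. While some $i$ has $\ell_i>0$ and $(M\ell+q)_i>0$, insert $(Mz+q)_i\le0$.

Step 3. Return $\ell$.

If the system ever becomes infeasible, we stop and report that (1) has no solution.

Every solution $z$ of (1) satisfies all inserted inequalities. Indeed, in Step 2 we have inductively $z_i\ge\ell_i>0$, which forces $(Mz+q)_i=0$. So a report of infeasibility is correct. A returned vector satisfies (1) and lies below every other solution.

No index is used twice in Step 2. Hence there are at most $2n$ insertions, each taking expected time $n\,2^{O(\Phi(n))}$. □

## 4 Decomposition of tight paths

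A path *passes through* subnetworks $G_1,\dots,G_s$ if its vertex sequence can be cut into $s$ consecutive, possibly empty, blocks such that the $i$th block is a path of $G_i$. The edges between blocks are unrestricted.

Let $\nu\ge2$, and consider graphs with at most $\nu$ vertices. A vertex set or a subnetwork is *small* if it has at most $\nu/2$ vertices.

**Lemma 4.** *If all strong components of an edge set $F$ are small, then in $O(m)$ time we can find three small induced subnetworks through which every path in $F$ passes.*

*Proof.* List the components in topological order. Take the first component at which the running vertex count exceeds $\nu/2$, the union of those before it, and the union of those after it. If there is no such component, the whole graph is small. □

To deal with a large strong component, we approximate edges by translations in a suitable coordinate. A network with at most $\nu$ vertices is *$\nu$-calibrated* if there are an increasing function $\alpha$ on the interior of its band and lengths $\omega_e\ge0$ with the following properties. Here $e$ is any edge, and $y,y'$ are any interior points of the band.

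(C1) If $f_e(y)\ge y'$, then $\alpha(y)-\alpha(y')\ge\omega_e$.

(C2) If $f_e(y)\le y'$, then $\alpha(y)-\alpha(y')\le\omega_e+1$.

(C3) All strong components of $\{e\mid\omega_e\le\nu^2\}$ are small.

These properties pass to subgraphs. They also pass to the mirror, with the function $y\mapsto-\alpha(-y)$.

The function $\alpha$ is used only in proofs. The lengths will be stored either as integers or as the numbers $\kappa^{\omega_e}$ for a known $\kappa\in(0,1)$. In both forms they can be added and compared by arithmetic operations.

In the next lemma, the band $[\theta_1,\theta_2]$ is narrowed by *probes*. A probe at $\theta\in(\theta_1,\theta_2)$ replaces one of the two ends by $\theta$, and we have no control over which. As with queries, $O(\log m)$ probes remove any list of $\tilde O(m)$ numbers from $(\theta_1,\theta_2)$.

**Lemma 5.** *Let $G$ be a network with $\nu\ge2$ vertices. With $O(\log^3m)$ probes and $\tilde O(m)$ time, we can find at most three subnetworks that have the final band $[\theta_1,\theta_2]$ and satisfy the following.*

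(a) *Each is small or $\nu$-calibrated.*

(b) *If $x$ is a solution of $G$, and $P$ is a tight path whose vertices all have values in $(\theta_1,\theta_2)$, then $P$ passes through them.*

*Proof.* If all strong components of $G$ are small, apply Lemma 4. Assume otherwise.

Two affine functions are comparable on the band once their crossing point has been removed from its interior. As in [14], we run Batcher's sorting network [1], which has $O(\log^2m)$ rounds, and spend $O(\log m)$ probes on each round. This orders the edges so that $f_{e_1}\ge f_{e_2}\ge\cdots$ on the band.

Let $e^*$ be the last edge of the shortest prefix that has a strong component $C$ with more than $\nu/2$ vertices. Let $L$ be the set of edges before $e^*$. All strong components of $L$ are small. Write $f^*=f_{e^*}$, and let $\gamma$ be its slope. For $y,y'\in(\theta_1,\theta_2)$ we have

$$e\notin L\ \text{ and }\ f_e(y)\ge y'\quad\Longrightarrow\quad f^*(y)\ge y'. \tag{3}$$

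If $f^*$ were the identity, all earlier functions would be too, and $C$ would contain a cycle of identities. Hence the affine function $\Delta(y)=y-f^*(y)$ is positive on $(\theta_1,\theta_2)$. Put $R=4\nu^2$.

**Case 1: $1/2\le\gamma\le2$.** Define

$$\delta(y)=y-\Delta(y)/R,\qquad \kappa=1+(\gamma-1)/R.$$

Then $\delta$ has slope $\kappa$, and

$$\Delta(\delta(y))=\kappa\Delta(y),\qquad \Delta(f^*(y))=\gamma\Delta(y).$$

On the set $\{y\mid\Delta(y)>0\}$, let $\alpha(y)=-\ln\Delta(y)/\ln\kappa$ if $\gamma\ne1$. If $\gamma=1$, then $\Delta$ is constant, and we let $\alpha(y)=Ry/\Delta$. In either case $\alpha$ is increasing, and

$$\alpha(\delta(y))=\alpha(y)-1,\qquad \alpha(f^*(y))=\alpha(y)-D,$$

where $D=\ln\gamma/\ln\kappa$ or $D=R$, respectively. For $s\in[1/2,2]\setminus\{1\}$, the ratio $(\ln s)/(s-1)$ lies in $[\ln2,2\ln2]$. It follows that $R/2\le D\le2R$.

Let $J=2R\nu$, and let $\delta^j$ be the $j$th iterate of $\delta$, computed by repeated squaring. Every edge has $f_e\le\delta^0$ on the band. We run a binary search over $j$ for all edges simultaneously, using $O(\log^2m)$ probes. It yields integers $\omega_e\in[0,J]$ such that, on the band,

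$$f_e\le\delta^{\omega_e},\qquad\text{and}\qquad f_e\ge\delta^{\omega_e+1}\ \text{ if }\omega_e<J.$$

Thus (C1) holds for all edges, and (C2) holds for those with $\omega_e<J$. If $\omega_e\le\nu^2$, then $\omega_e+1<2\nu^2\le D$. So $f_e>f^*$ in the interior of the band, and $e\in L$. Therefore the subnetwork $G'$ consisting of all vertices and the edges with $\omega_e<J$ is $\nu$-calibrated.

We claim that a path $P$ as in (b) passes through $G-C$, $G'$, $G-C$. This is clear if $P$ avoids $C$. Otherwise, let $u$ and $v$ be its first and last vertices in $C$. Values do not increase along $P$, so $x_u\ge x_v$.

The vector $X$ given by $X_w=\min\{x_u,\max\{x_v,x_w\}\}$ is a solution, and its entries lie in $(\theta_1,\theta_2)$. There is a path from $u$ to $v$ in $L\cup\{e^*\}$ with fewer than $\nu$ edges. Each of its edges has $f_e\ge f^*$, so along it $\alpha(X_w)$ falls by at most $D$ per edge. Hence

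$$\alpha(x_u)-\alpha(x_v)<\nu D\le J.$$

By (C1), the lengths on the part of $P$ between $u$ and $v$ sum to less than $J$. So this part lies in $G'$, which proves the claim. Finally, $G-C$ is small.

**Case 2: $\gamma<1/2$.** Translate the coordinate so that the lower end of the original band is $0$. Every edge then has the form $f_e(y)=\gamma_e(y-\sigma_e)$ with $\sigma_e\ge0$. In particular, $f^*(y)<y/2$ for $y>0$. Use probes to remove all numbers $2^j\sigma_e$ with $0\le j\le\lceil\log_2R\rceil$ from $(\theta_1,\theta_2)$.

Suppose first that $\theta_2\le2\theta_1$. Then $f^*(y)<y'$ for all $y,y'\in(\theta_1,\theta_2)$. By (3), every path as in (b) lies in $L$, and we apply Lemma 4.

Suppose now that $\theta_2>2\theta_1$. An edge with $\sigma_e\ge\theta_2$ has $f_e<0$ on $(\theta_1,\theta_2)$, so it lies on no path as in (b). It suffices to show that the other edges, together with all vertices, form a $\nu$-calibrated subnetwork.

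Such an edge has $\sigma_e\le\theta_1$. A doubling sequence cannot jump over $(\theta_1,\theta_2)$, so in fact $R\sigma_e\le\theta_1$. Put $\kappa=1-1/R$ and $\rho_e=f_e(\theta_2)/\theta_2\in(0,1]$. On $(\theta_1,\theta_2]$, the ratio $f_e(y)/y$ is nondecreasing and lies between $\kappa\gamma_e$ and $\gamma_e$. Hence

$$\kappa\rho_e\,y\le f_e(y)\le\rho_e\,y.$$

This gives (C1) and (C2), with $\alpha(y)=-\ln y/\ln\kappa$ and with $\omega_e$ defined by $\kappa^{\omega_e}=\rho_e$.

For (C3), let $\omega_e\le\nu^2$. Then $\kappa\rho_e\ge1-(\nu^2+1)/R>1/2$. Choose $y\in(2\theta_1,\theta_2)$ and $y'=y/2$. We have $f_e(y)\ge y'>f^*(y)$, so $e\in L$ by (3).

**Case 3: $\gamma>2$.** Case 2 used the edge order only through (3) and the smallness of the components of $L$. Both properties hold in the mirror, where $e^*$ has slope $1/\gamma<1/2$. Apply Case 2 there, mirror the resulting subnetworks, and reverse their order. □

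We now return to instances. A *cover* of an instance is a sequence of subnetworks $G_i=(V_i,E_i)$, $1\le i\le s\le5$, with two properties.

(D1) For $v\in V_i$ and $t\in[a,b]$, the value $x_v(t)$ lies in the band of $G_i$.

(D2) If $t\in(a,b)$ and $x_v(t)>x_v(a)$, then $x_v(t)=f_P(h_u(t))$ for some $u$ and some path $P$ from $u$ to $v$ that passes through $G_1,\dots,G_s$.

An instance has the *single source* $o$ if $h_o(t)=t$ and every other $h_v$ equals the lower end of the band.

**Lemma 6.** (i) *For an instance with $\nu\ge2$ vertices, we can find a cover whose members are small or $\nu$-calibrated. This takes expected time $\tilde O(m)$ and an expected number $O(\log^4m)$ of queries.*

(ii) *For a single-source instance on a $\nu$-calibrated network, we can find a cover by small members in $\tilde O(m)$ time.*

*Proof.* Given $t$ and $v$ as in (D2), let $P$ be the tight path to $v$ from Lemma 1. Every vertex $w$ of $P$ satisfies

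$$x_w(a)<x_w(t)<x_w(b). \tag{4}$$

Indeed, if $x_w(t)=x_w(a)$, then following $P$ from $w$ to $v$ would give $x_v(t)\le x_v(a)$. The second inequality follows from the first by convexity.

(i) We run Lemma 5, answering a probe at $\theta$ as follows. Visit the vertices in random order. Whenever the visited vertex has $x_w(a)<\theta<x_w(b)$, find the unique $t$ with $x_w(t)=\theta$ by inversion and query it. By Lemma 2(i), this takes $O(\log m)$ queries in expectation.

Afterwards the sets $\{w\mid x_w(a)<\theta\}$ and $\{w\mid x_w(b)>\theta\}$ are disjoint, so one of them is small. Set $\theta_1=\theta$ if the first is small, and $\theta_2=\theta$ otherwise. Later queries can only shrink these sets.

When Lemma 5 has finished, put

$$V^+=\{w\mid x_w(b)>\theta_2\},\qquad V^-=\{w\mid x_w(a)<\theta_1\},\qquad V^0=V\setminus(V^+\cup V^-).$$

Both $V^+$ and $V^-$ are small. The cover consists of $G[V^+]$, then the subnetworks of Lemma 5 restricted to $V^0$, and then $G[V^-]$. The first and last members keep the original band. Property (D1) is immediate.

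Vertices of $V^+$ have $x_w(a)\ge\theta_2$, and vertices of $V^-$ have $x_w(b)\le\theta_1$. By (4), the value of a vertex of $P$ is therefore above $\theta_2$, in $(\theta_1,\theta_2)$, or below $\theta_1$, according as the vertex lies in $V^+$, $V^0$ or $V^-$. Values do not increase along $P$, so Lemma 5(b) gives (D2).

(ii) Let $d(w)$ be the distance from the source $o$ to $w$ under the lengths $\omega$. Let $F$ be the set of edges $e=(u,w)$ such that $d(u)$ is finite and

$$d(u)+\omega_e\le d(w)+\nu.$$

Every simple cycle in $F$ has length at most $\nu^2$. By (C3), all strong components of $F$ are small. By Lemma 4, it now suffices to show that $P$ lies in $F$.

By (4), the path $P$ starts at $o$, and its values lie in the interior of the band. Let $e=(u,w)$ be an edge of $P$. Summing (C1) along $P$ gives

$$d(u)+\omega_e\le\alpha(t)-\alpha(x_w(t)).$$

The vector with entries $\max\{x_j(t),x_w(t)\}$, $j\in V$, is a solution whose entries lie in $[x_w(t),t]$. Summing (C2) for this vector along a shortest path from $o$ to $w$ gives

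$$\alpha(t)-\alpha(x_w(t))\le d(w)+\nu.$$

Thus $e\in F$. □

## 5 Algorithm for parametric instances

### 5.1 Stages, children and residuals

Fix an instance with a cover $G_1,\dots,G_s$. Let $x^0$ be the constant vector $x(a)$, taken at the moment the cover is completed. For $i=1,\dots,s$, define

$$h^i_v(t)=\max\Bigl\{h_v(t),\ x^{i-1}_v(t),\ \max_{e=(u,v)\in E}f_e\bigl(x^{i-1}_u(t)\bigr)\Bigr\}. \tag{5}$$

On $V_i$, let $x^i(t)$ be $\mathrm{cl}(h^i(t))$ computed in $G_i$. Outside $V_i$, let it be $h^i(t)$. We call this the $i$th *stage*.

By induction, $x^0\le h^i(t)\le x^i(t)\le x(t)$. So by (D1), the values on $V_i$ lie in the band of $G_i$. For a path as in (D2), induction also shows that $x^i(t)$ agrees with $x(t)$ on its first $i$ blocks. Hence $x^s=x$ on $(a,b)$, and by continuity on $[a,b]$. This identity persists when the interval shrinks.

The stages are themselves coordinates of one instance of size $O(m)$. Take copies $0,\dots,s$ of $V$, with input $x^0$ on copy $0$ and input $h$ on the others. Join copy $i-1$ to copy $i$ by identity edges and by the edges of $E$, and place $E_i$ inside copy $i$. Consequently each $x^i_v$ is convex, nondecreasing and piecewise affine, and it admits evaluation and inversion.

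**Children.** Let $v\in V_i$. Find the largest $t$ with $x^i_v(t)\le x^i_v(a)$, and clear this point. Now $x^i_v$ is either constant or strictly increasing on $[a,b]$. If it is constant, it is settled and we create no child.

Otherwise, the *child* for $(i,v)$ is the instance on the mirror of $G_i$ with single source $v$ and parameter

$$\tau=-x^i_v(t).$$

The map $t\mapsto\tau$ is a decreasing homeomorphism. The child's interval is always the image of its parent's interval. Its labels are those of the parent, with low and high exchanged. A query of the child is turned into a query of the parent by one inversion.

Let $\beta(\theta)$ be the greatest solution of $G_i$ that has entries in the band of $G_i$ and satisfies $\beta_v\le\theta$. The child's solution at $\tau$ is $-\beta(-\tau)$.

**Lemma 7.** *Suppose that $h^i$ and the child for $(i,v)$ are settled. Then $x^i_v$ can be settled in $\tilde O(m)$ time with $O(\log m)$ queries.*

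*Proof.* Each $\beta_u$ is a known nondecreasing affine function on $[x^i_v(a),x^i_v(b)]$. Extend it affinely to $\mathbb R$. We claim that, for $t\in(a,b)$,

$$x^i_v(t)=\max\bigl\{\beta_u^{-1}(h^i_u(t))\bigm| u\in V_i,\ \beta_u\text{ is not constant}\bigr\}. \tag{6}$$

Put $\theta=x^i_v(t)$. By the maximality of $\beta(\theta)$, we have $h^i_u(t)\le x^i_u(t)\le\beta_u(\theta)$ for every $u\in V_i$. So no term on the right of (6) exceeds $\theta$.

By (2), some path $P$ of $G_i$ from a vertex $u$ to $v$ has $f_P(h^i_u(t))=\theta$. For every $\theta'\in[x^i_v(a),\theta]$ we have $\beta_u(\theta')\le f_P^{-1}(\theta')$. Taking $\theta'=\theta$ gives $\beta_u(\theta)=h^i_u(t)$. Taking $\theta'<\theta$, which is possible since $t>a$, shows that $\beta_u$ is not constant. This proves (6).

The right side of (6) is an upper envelope of at most $m$ known lines, and we clear its breakpoints. □

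**Residuals.** Suppose $h^i$ is settled, and let $U$ be the set of $v\in V_i$ for which $x^i_v$ is not. For $v\in U$, put

$$h'_v=\max\bigl(\{h^i_v\}\cup\{f_e\circ x^i_u\mid e=(u,v)\in E_i,\ u\notin U\}\bigr).$$

These are envelopes of $O(m)$ known lines in all, and we settle them by clearing. The *residual* of stage $i$ is the instance on $G_i[U]$ with inputs $h'$ and the same parameter and labels.

The solution of the residual is the restriction of $x^i$ to $U$. Indeed, that restriction is a solution above $h'$. Conversely, it is attained in the residual by the longest final segment inside $U$ of each path from Lemma 1. So settling the residual settles all of $x^i$.

### 5.2 The algorithm

Let $k=\max\{k_0,\lceil(\log m\log\log m)^{1/3}\rceil\}$, where $k_0$ is a sufficiently large constant, and let $K=2^k$. These values stay fixed in all recursive calls. An instance with at most one vertex is already settled.

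To *finish* a family of instances, visit them in uniformly random order, and call Algorithm 2 recursively on each one that is not settled when it is visited.

**Algorithm 2**

Input: an instance with $N\ge2$ vertices.

Step 1. Build a tree of instances, starting with the input as its root. Call a node *terminal* if it has at most $\max\{1,N/K\}$ vertices. For each nonterminal node, do the following.

- Compute a cover. Use Lemma 6(ii) if the node is a child arising from a calibrated member of its parent's cover, and Lemma 6(i) otherwise.
- For each nonempty member $G_i$, draw $K^2$ vertices of $V_i$ independently and uniformly. Create their children as in Section 5.1.

Step 2. Finish the family of terminal nodes.

Step 3. For each depth, from the largest to $0$, and within that depth for $i=1,\dots,5$, do Steps 4 and 5.

Step 4. For each nonterminal node of this depth that has an $i$th stage, do the following.

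- Settle $h^i$ by clearing.
- Settle $x^i_v$ for all drawn vertices $v$ by Lemma 7.
- If more than $N/K$ coordinates of $x^i$ remain unsettled, discard the tree and restart at Step 1. Otherwise form the residual of stage $i$.

Step 5. Finish the family of residuals just formed.

*Proof of Theorem 3.* We first check correctness. All instances in the tree share the parameter of the root, up to monotone homeomorphisms. Queries only shrink their intervals, so a settled function stays settled.

When Step 4 reaches stage $i$ of a node, the children of that node are settled, and so is $x^{i-1}$. Hence (5) consists of envelopes of known lines, and Lemma 7 applies once $h^i$ is settled. Step 5 then settles $x^i$. After the last stage the node is settled, because $x^s=x$. Thus an attempt that does not restart settles the root.

*Size of the tree.* Consider a node with $\nu$ vertices that is treated by Lemma 6(i). Each of its children either has at most $\nu/2$ vertices or is a single-source instance on a $\nu$-calibrated network. In the second case, all children of that child have at most $\nu/2$ vertices.

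So the tree has depth at most $2k$. Every node has at most $5K^2$ children. The total number of nodes and stages is therefore $2^{O(k^2)}$.

*Restarts.* The functions $x^i_v$ are determined before the vertices of stage $i$ are drawn. Apply Lemma 2(ii) to their sets of breakpoints. It shows that a given stage causes a restart with probability at most $2e^{-K/2}$. An attempt thus restarts with probability at most $2^{O(k^2)}e^{-2^{k-1}}$, which is at most $1/2$ by the choice of $k_0$. This bound holds regardless of what happened in earlier attempts.

*Recursive calls.* An attempt finishes $O(k)$ families, each with $2^{O(k^2)}$ members. A family is fixed before its random order is chosen. To each member, associate the set of all its breakpoints, expressed in the parameter of the root. The member is settled exactly when this set is cleared.

By Lemma 2(i), finishing a family makes $O(k^2)$ recursive calls in expectation. An attempt therefore makes an expected $O(k^3)$ recursive calls, each on at most $\max\{1,N/K\}$ vertices.

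*Total cost.* The recursion has depth $O(1+(\log m)/k)$. Hence every instance is linked to the original one by $O(\log m)$ changes of parameter. Passing a query up this chain takes $O(\log m)$ inversions, and obtaining the current interval of an instance takes $O(\log m)$ evaluations. All networks involved have size $O(m)$.

Count $\tilde O(m)$ time together with one query of the original instance as a unit of cost. By Lemmas 6 and 7, an attempt costs $2^{O(k^2)}\log^{O(1)}m$ units in expectation, apart from its recursive calls.

Let $T_j$ be the supremum of the expected cost over instances with at most $K^j$ vertices. The expected number of attempts is at most two. So $T_0=O(1)$, and

$$T_j\le O(k^3)\,T_{j-1}+2^{O(k^2)}\log^{O(1)}m.$$

For $j=\lceil(\log_2m)/k\rceil$ this gives

$$T_j\le 2^{O\left(k^2+(\log m)(\log k)/k\right)}\log^{O(1)}m=2^{O(\Phi(m))}.$$

This proves the bounds on both time and queries. □

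The proofs of Theorems 1 and 2 are now complete.

**Remark 1.** Logarithms of the data occur only in the analysis, so the algorithm needs just the four arithmetic operations, comparisons and random choices. As in [17], the bounds count these operations and are not bounds on bit complexity.

**Remark 2.** Randomness affects only the running time, and every answer is exact. Lemma 2 uses it in an essential way, and we do not know a deterministic algorithm with the running time of Theorem 1.
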